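\documentclass[abstract,11pt,DIV=12]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\vol}{\mathrm{vol}}

\title{A Short Stability Proof for Non-Local Extremum Seeking
Based on a Single Dither Period}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the stability theorem of Suttner, Ebenbauer, and
Dashkovskiy for extremum seeking with spherical dither. The theorem asserts that
a single integrator reaches a superlevel set of a ball-averaged objective
function in the sense of practical input-to-state stability. Our proof estimates
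the gain in the averaged objective during one dither period and iterates the
resulting scalar inequality. It needs no averaged system, no averaging
transformation, no Gronwall estimate, and no result from stability theory. The
theorem is obtained in full, including the high-pass filter, the measurement
errors, and the uniformity in both dither parameters. The proof also provides
formulas for the comparison functions and for the parameter thresholds.
\end{abstract}

\section{Introduction}

Extremum seeking optimizes an unknown function by perturbing its argument and
demodulating the measured values \cite{Krstic2000}. Small perturbations reveal
the gradient, whereas large ones may carry the system past local extrema
\cite{Tan2009}. Suttner, Ebenbauer, and Dashkovskiy \cite{Suttner2026} made the
second effect precise for a single integrator of any dimension $n\geq2$. Their
dither runs with frequency $\omega$ along a closed curve on a sphere, and a
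second parameter $k$ determines how finely the curve covers the sphere. For
large $\omega$ and $k$, the system climbs the average of the objective function
over the enclosed ball. Their main theorem expresses this as a practical
input-to-state stability (ISS) estimate with respect to measurement errors.

The argument in \cite{Suttner2026} compares trajectories. The limit
$\omega\to\infty$ is treated by a time-dependent change of coordinates, which
involves flows, pull-backs, and Lie brackets. The limit $k\to\infty$ is treated
by matching dyadic partitions of an interval and a cube. Gronwall's lemma then
shows that the closed loop stays near a perturbed gradient system on bounded
time intervals. Two more steps are indicated there without proof: an ISS
estimate for the gradient system, and the transfer of that estimate to the
closed loop for all times. The closest later work known to us is by Williams
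\cite{Williams2026}, who combines rationally independent frequencies with the
Kronecker--Weyl theorem and with general theorems on averaging and practical
stability. That result concerns a different control law, without filter or
measurement error, and it also rests on a comparison of trajectories. We know of
no other proof of the theorem in \cite{Suttner2026}.

The present paper starts from the observation that the theorem only concerns the
\emph{value} of the averaged objective function. It is therefore enough to follow
this one number from each dither period to the next. Freezing the state during a
period leads to an inequality of the form
\[
V_{j+1}\ \leq\ \max\{V_j,r\}-T\,\alpha(r),
\]
where $T$ is the period, $V_j$ is the gap to the desired value after $j$
periods, and $r$ is any level above a threshold set by the errors. One choice of
$r$ shows that the solution exists for all future times. A second choice of $r$
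gives the ISS estimate.

The ingredients have well-known origins. Testing a Lyapunov function only at a
sequence of times is the approach of Aeyels and Peuteman \cite{Aeyels1998}; see
\cite{Teel1999}, \cite{Nesic2001} for practical stability and ISS in averaging,
and \cite{Nesic1999} for the passage from sampled to continuous time. A
one-period ISS inequality for extremum seeking with a scalar quadratic map
appears in \cite{Rodrigues2026}. The objective function serves as an
ISS-Lyapunov function for perturbed gradient flows in \cite{Sontag2022},
\cite{Cui2023}. The use of the divergence theorem is taken from
\cite{Suttner2026} and is also standard in gradient-free optimization
\cite{Flaxman2005}. Integration along nearly space-filling curves is studied,
for example, in \cite{Benabidallah2003}. Our estimate for large $k$ is a
quantitative form of the classical translation-invariance argument for
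equidistribution on a torus \cite{Walters1982}. The contribution here is to
combine these ideas into a complete elementary proof. The control law and the
theorem are due to the authors of \cite{Suttner2026}.

Section~\ref{sec:2} writes the gradient of the averaged objective function as a
mean over a torus, and Section~\ref{sec:3} recalls the control law. The theorem
is stated and proved in Section~\ref{sec:4} and illustrated in
Section~\ref{sec:5}. The one-period estimate is proved in the Appendix.

\section{Problem statement and underlying idea}\label{sec:2}

We use the setting and the notation of \cite{Suttner2026}. The plant and its
measured output are
\begin{equation}\label{eq:plant}
\dot{x}=u,\qquad \hat{y}=J(x)+d(t),
\end{equation}
where $x\in\R^n$, $n\geq2$, the objective function $J\colon\R^n\to\R$ is smooth,
and $d\in L_\infty(\R)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$
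for the essential supremum norm, $\N$ for the positive integers, and
$r_+:=\max\{r,0\}$. Let $\Ball$ be the closed unit ball and $\lambda$ the
surface measure on $\partial\Ball$. For a fixed radius $a>0$, the aim is to
increase the \emph{averaged objective function}
\[
\bar{J}_a(x):=\frac{1}{\vol(\Ball)}\int_{\Ball}J(x+a\xi)\dd\xi .
\]
For any constant $\eta\in\R$, the divergence theorem applied to
$\xi\mapsto J(x+a\xi)-\eta$ gives
\begin{equation}\label{eq:div}
a\,\vol(\Ball)\,\nabla\bar{J}_a(x)
=\int_{\partial\Ball}\big(J(x+as)-\eta\big)\,s\dd\lambda(s).
\end{equation}

For $\vartheta=(\vartheta_0,\ldots,\vartheta_{n-2})\in\R^{n-1}$, the spherical
coordinate map $\phi$ has the components
\[
\phi_1=\cos\vartheta_0\prod_{i=1}^{n-2}\sin\vartheta_i,\qquad
\phi_2=\sin\vartheta_0\prod_{i=1}^{n-2}\sin\vartheta_i,\qquad
\phi_{j+2}=\cos\vartheta_j\prod_{i=j+1}^{n-2}\sin\vartheta_i,
\]
where $1\leq j\leq n-2$ and empty products equal $1$. Its surface element is
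$g(\vartheta):=\prod_{j=1}^{n-2}|\sin\vartheta_j|^j$. This means that
\[
\int_W\psi(\phi(\vartheta))\,g(\vartheta)\dd\vartheta
=\int_{\partial\Ball}\psi\dd\lambda,
\qquad W:=(0,2\pi)\times(0,\pi)^{n-2},
\]
for every continuous function $\psi$ on $\partial\Ball$.

Call a function $F$ on $\R^{n-1}$ \emph{periodic} if it has period $2\pi$ in
each variable, and let $\langle F\rangle$ be its mean over the period cell
$(0,2\pi)\times(-\pi,\pi)^{n-2}$. Up to a null set, this cell consists of the
$2^{n-2}$ images of $W$ under sign changes of
$\vartheta_1,\ldots,\vartheta_{n-2}$. Changing the sign of $\vartheta_j$
preserves $g$ and negates the first $j+1$ components of $\phi$, which is an
isometry of the sphere. Each image therefore contributes the same integral, and
$\langle(\psi\circ\phi)\,g\rangle
=(2\pi^{n-1})^{-1}\int_{\partial\Ball}\psi\dd\lambda$.
Thus \eqref{eq:div} becomes
\begin{equation}\label{eq:torus}
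\big\langle\big(J(x+a\phi)-\eta\big)\,g\,\phi\big\rangle
=a\,c\,\nabla\bar{J}_a(x),\qquad c:=\frac{\vol(\Ball)}{2\pi^{n-1}},
\end{equation}
for all $x\in\R^n$ and $\eta\in\R$. The idea of the proof is that the closed loop
evaluates this mean, up to a small error, once in every dither period.

\section{Control law and closed-loop system}\label{sec:3}

For $k\in\N$, the dither signals of \cite{Suttner2026} are built from
\begin{gather*}
\theta_k(\tau):=\tau\,\big[1,\ 2^{k-1},\ 2^{2k-1},\ \ldots,\
2^{(n-2)k-1}\big]^\top\in\R^{n-1},\\
U_k(\tau):=\phi(\theta_k(\tau)),\qquad
v_k(\tau):=g(\theta_k(\tau))\,U_k(\tau).
\end{gather*}
Note that $|U_k|=1$ and $|v_k|\leq1$. With fixed gains $b,h>0$ and a frequency
$\omega>0$, the control law and the high-pass filter are
\[
u=a\,\omega\,\dot{U}_k(\omega t)+b\,(\hat{y}-\eta)\,v_k(\omega t),\qquad
\dot{\eta}=h\,(\hat{y}-\eta).
\]
In terms of $\tilde{x}:=x-a\,U_k(\omega t)$, the closed loop with
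\eqref{eq:plant} reads
\begin{equation}\label{eq:loop}
\begin{gathered}
\dot{\tilde{x}}=b\,(\hat{y}-\eta)\,v_k(\omega t),\qquad
\dot{\eta}=h\,(\hat{y}-\eta),\\
\hat{y}=J\big(\tilde{x}+a\,U_k(\omega t)\big)+d(t).
\end{gathered}
\end{equation}
This is system (18) of \cite{Suttner2026}, for which the theorem is stated.
Solutions are understood in the sense of Carath\'eodory. They are unique, and
they can be continued as long as they stay bounded. Throughout,
\[
T:=2\pi/\omega
\]
denotes the dither period.

\section{Main result}\label{sec:4}

All that we need to know about the dynamics is contained in the following
estimate for one period.

\begin{proposition}\label{prop:1}
Let $\tilde{K}_0\subset\R^n$ be compact and let $\rho_0>0$. There are constants
$\rho\geq\rho_0$ and $C\geq1$ such that the following holds whenever $CT\leq1$,
$k\in\N$, $\|d\|\leq1$, and $t'\in\R$. Each maximal solution of \eqref{eq:loop}
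with $\tilde{x}(t')\in\tilde{K}_0$ and $|\eta(t')|\leq\rho$ exists on
$[t',t'+T]$. On this interval, $|\eta|\leq\rho$ and $\bar{J}_a\circ\tilde{x}$ is
$C$-Lipschitz. Moreover,
\begin{equation}\label{eq:gain}
\frac{\bar{J}_a(\tilde{x}(t'+T))-\bar{J}_a(\tilde{x}(t'))}{T}
\ \geq\ abc\,\big|\nabla\bar{J}_a(\tilde{x}(t'))\big|^2
-C\big(\|d\|+T+2^{-k}\big).
\end{equation}
\end{proposition}

The proof is given in the Appendix. To turn \eqref{eq:gain} into progress, we
need the hypothesis of \cite{Suttner2026} on critical points.

\begin{assumption}\label{ass:1}
For some real numbers $y_0<y_\ast$, the set
$\tilde{K}_0:=\{x\in\R^n:\bar{J}_a(x)\geq y_0\}$ is compact, and
$\nabla\bar{J}_a(x)\neq0$ whenever $y_0\leq\bar{J}_a(x)<y_\ast$.
\end{assumption}

We suppose that $\tilde{K}_0$ is nonempty, since otherwise the statements below
are vacuous. Put
\[
V:=y_\ast-\bar{J}_a,\qquad R:=y_\ast-y_0>0,
\]
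so that $\tilde{K}_0=\{x:V(x)\leq R\}$. Recall that a function
$[0,\infty)\to[0,\infty)$ is of class $\mathcal{K}$ if it is continuous,
strictly increasing, and zero at zero, and of class $\mathcal{K}_\infty$ if it
is also unbounded. A continuous function $\beta(s,t)$ is of class $\mathcal{KL}$
if it is of class $\mathcal{K}$ in $s$ and decreases to zero in $t$.

\begin{proposition}\label{prop:2}
Under Assumption~\ref{ass:1}, there is $\alpha\in\mathcal{K}_\infty$ such that
\begin{equation}\label{eq:alpha}
abc\,|\nabla V(x)|^2+\big(r-V(x)\big)_+\ \geq\ 2\,\alpha(r)
\qquad\text{for all }x\in\tilde{K}_0,\ r\geq0.
\end{equation}
\end{proposition}

\begin{proof}
Let $m(r)$ be the minimum of the left-hand side over $x\in\tilde{K}_0$. Then $m$
is nonnegative, nondecreasing, and $1$-Lipschitz, and $m(r)\geq r-R$. For $r>0$,
the two summands cannot vanish at the same point of $\tilde{K}_0$, by
Assumption~\ref{ass:1}. Hence $m(r)>0$, and we can take
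$\alpha(r):=r\,m(r)/(2+2r)$.
\end{proof}

We can now prove the main theorem of \cite{Suttner2026}.

\begin{theorem}[{\cite[Theorem~1]{Suttner2026}}]\label{thm:1}
Let Assumption~\ref{ass:1} hold and let $\rho_0>0$. One can find
$\beta\in\mathcal{KL}$ with $\beta(s,0)=s$ for all $s\geq0$,
$\gamma\in\mathcal{K}$, and $\delta,\rho>0$ such that each $\varepsilon>0$
admits thresholds $\omega_0,k_0>0$ as follows. If $\omega\geq\omega_0$,
$k\geq k_0$, $\|d\|\leq\delta$, and $t_0\in\R$, then each maximal solution of
\eqref{eq:loop} with $\tilde{x}(t_0)=\tilde{x}_0\in\tilde{K}_0$ and
$|\eta(t_0)|\leq\rho_0$ exists for all $t\geq t_0$ and obeys
$|\eta(t)|\leq\rho$ and
\begin{equation}\label{eq:iss}
y_\ast-\bar{J}_a(\tilde{x}(t))\ \leq\
\max\Big\{\beta\big((y_\ast-\bar{J}_a(\tilde{x}_0))_+,\,t-t_0\big),\
\gamma(\|d\|)\Big\}+\varepsilon .
\end{equation}
\end{theorem}

\begin{proof}
Take $\rho$ and $C$ from Proposition~\ref{prop:1} and $\alpha$ from
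Proposition~\ref{prop:2}. For $t\geq0$, let $\beta(\cdot,t)$ be the inverse of
the $\mathcal{K}_\infty$ function $r\mapsto r+t\,\alpha(r)$, so that
\begin{equation}\label{eq:beta}
\beta(s,t)+t\,\alpha(\beta(s,t))=s .
\end{equation}
This equation shows that $\beta(s,0)=s$, that $\beta$ decreases in $t$, and that
$\beta(s,t)\leq\alpha^{-1}(s/t)$ for $t>0$. Also, $\beta$ is continuous, because
it is locally bounded and has a closed graph. Thus $\beta\in\mathcal{KL}$. Set
\[
\gamma(s):=\alpha^{-1}(2Cs),\qquad \delta:=\min\{1,\ \alpha(R)/(2C)\}.
\]
Given $\varepsilon>0$, put $\varepsilon':=\min\{\varepsilon/2,R\}$ and
\begin{equation}\label{eq:thresholds}
\kappa:=\min\{1,\ \varepsilon',\ \alpha(\varepsilon')/4\},\qquad
\omega_0:=2\pi C/\kappa,\qquad k_0:=1+\lceil\log_2(C/\kappa)\rceil .
\end{equation}
Then $CT\leq\kappa$ and $C\,2^{-k}\leq\kappa$ for $\omega\geq\omega_0$ and
$k\geq k_0$. In particular, $T\leq CT\leq1$.

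Consider a solution as in the theorem, and write $t_j:=t_0+jT$ and
$V_j:=V(\tilde{x}(t_j))$. Call a level $r$ \emph{admissible} if
$r\geq\max\{\gamma(\|d\|),\varepsilon'\}$. For such a level,
\[
C\big(\|d\|+T+2^{-k}\big)\ \leq\ \tfrac12\alpha(r)+2\kappa\ \leq\ \alpha(r).
\]
If $V_j\leq R$ and $|\eta(t_j)|\leq\rho$, then Proposition~\ref{prop:1} applies
at $t'=t_j$. Combining \eqref{eq:gain} with \eqref{eq:alpha}, we get
\begin{equation}\label{eq:step}
V_{j+1}\ \leq\ V_j+T\,(r-V_j)_+-T\,\alpha(r)
\ \leq\ \max\{V_j,r\}-T\,\alpha(r)
\end{equation}
for every admissible $r$.

First take $r=R$, which is admissible because $\gamma(\delta)\leq R$ and
$\varepsilon'\leq R$. Then \eqref{eq:step} gives $V_{j+1}\leq R$. By induction,
Proposition~\ref{prop:1} applies at every $t_j$. So the solution exists on
$[t_0,\infty)$, it satisfies $|\eta|\leq\rho$ there, and \eqref{eq:step} holds
for all $j\geq0$. Iterating \eqref{eq:step} from $V_0\leq s:=(V_0)_+$ yields
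\begin{equation}\label{eq:iterate}
V_j\ \leq\ \max\{s-jT\,\alpha(r),\ r\}
\end{equation}
for all $j\geq0$ and all admissible $r$.

Now fix $t\geq t_0$, let $j\geq0$ be the least index with $t_j\geq t$, and take
\[
r=\max\{\beta(s,t-t_0),\ \gamma(\|d\|),\ \varepsilon'\}.
\]
Since $r\geq\beta(s,t-t_0)$ and $jT\geq t-t_0$, equation \eqref{eq:beta} gives
$s\leq r+jT\,\alpha(r)$. Hence $V_j\leq r$ by \eqref{eq:iterate}. The Lipschitz
bound in Proposition~\ref{prop:1} gives
$V(\tilde{x}(t))\leq V_j+CT\leq r+\varepsilon'$. This implies \eqref{eq:iss},
because $2\varepsilon'\leq\varepsilon$.
\end{proof}

\begin{remark}
The Appendix shows that the coefficient of $\|d\|$ in \eqref{eq:gain} can be
taken as $1+bG$, where $G$ depends only on $\bar{J}_a$ and $\tilde{K}_0$. If
this number replaces $C$ in the definitions of $\gamma$ and $\delta$, then
$\beta$, $\gamma$, and $\delta$ are independent of $\rho_0$ and $h$.
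\end{remark}

\begin{remark}
The theorem remains true if $J$ is only locally Lipschitz, the regularity
considered in \cite{Williams2026} for another dither. To see this, approximate
$J$ locally uniformly by smooth functions. Their ball averages converge locally
uniformly, and so do the gradients of these averages, by \eqref{eq:div}. Hence
$\bar{J}_a$ is continuously differentiable, \eqref{eq:div} holds for $J$, and
$\nabla\bar{J}_a$ is locally Lipschitz. The proofs use no further regularity.
This covers the first example in \cite{Suttner2026}, whose objective function is
not differentiable at the origin.
\end{remark}

\section{Example}\label{sec:5}

Suppose, in addition to Assumption~\ref{ass:1}, that
$abc\,|\nabla V|^2\geq2\mu V$ on $\tilde{K}_0$ for some $\mu\in(0,1/2]$. For
instance, if $J(x)=-|x|^2$ and $y_\ast=\bar{J}_a(0)$, then $V(x)=|x|^2$ and one
can take $\mu=\min\{1/2,\,2abc\}$. Since $(r-V)_+\geq2\mu\,(r-V)$, inequality
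\eqref{eq:alpha} holds with $\alpha(r)=\mu r$. The proof of
Theorem~\ref{thm:1} then gives
\[
\beta(s,t)=\frac{s}{1+\mu t},\qquad \gamma(s)=\frac{2Cs}{\mu},\qquad
\omega_0=O(1/\varepsilon),\qquad k_0=\log_2(1/\varepsilon)+O(1)
\]
as $\varepsilon\to0$. Here, as in general, $\beta(s,t)$ is one implicit Euler
step of length $t$ for $\dot{r}=-\alpha(r)$. It is chosen for simplicity and does
not give the best decay rate.

\section{Conclusions and outlook}

The stability theorem of \cite{Suttner2026} follows from the identity
\eqref{eq:torus}, an estimate over one dither period, and the recursion
\eqref{eq:step}. Because the recursion only involves sampled states in
$\tilde{K}_0$, no enlarged region of attraction has to be constructed. The
argument bypasses the finite-time approximation of trajectories in
\cite[Proposition~1]{Suttner2026} and does not reprove it. A natural next
question is whether the same recursion can handle the time-varying radius
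suggested in \cite{Suttner2026}, where the function $V$ changes from period to
period.

\appendix
\section{Proof of the one-period estimate}

We first compare the mean along $\theta_k$ with the mean $\langle\cdot\rangle$,
and then apply the result to the time derivative of $\bar{J}_a\circ\tilde{x}$.

\subsection{Approximation for large \texorpdfstring{$k$}{k}}

\begin{lemma}\label{lem:1}
If $F\colon\R^{n-1}\to\R$ is periodic and $L$-Lipschitz, then
\[
\Big|\frac{1}{2\pi}\int_{\tau_0}^{\tau_0+2\pi}F(\theta_k(\tau))\dd\tau
-\langle F\rangle\Big|\ \leq\ 8\pi\sqrt{n}\,L\,2^{-k}
\qquad\text{for all }k\in\N,\ \tau_0\in\R .
\]
\end{lemma}

\begin{proof}
Write $\theta_k(\tau)=\tau\nu$ with the integers $\nu_0=1$ and $\nu_j=2^{jk-1}$
for $1\leq j\leq n-2$. The function
\[
A(\vartheta):=\frac{1}{2\pi}\int_{\tau_0}^{\tau_0+2\pi}
F(\vartheta+\tau\nu)\dd\tau
\]
is periodic and $L$-Lipschitz, and $\langle A\rangle=\langle F\rangle$ by
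Fubini's theorem. Since the integrand has period $2\pi$ in $\tau$, we have
$A=A(0)$ on the set $\R\nu+2\pi\mathbb{Z}^{n-1}$. The quantity to be estimated
is $|A(0)-\langle A\rangle|$. So it suffices to show that every $\vartheta$ lies
within $8\pi\sqrt{n}\,2^{-k}$ of this set.

We adjust the angles one at a time, slowest first. For $j=0,\ldots,n-2$, choose
$\sigma_j\in[0,2\pi/\nu_j)$ such that
$(\sigma_0+\cdots+\sigma_j)\,\nu_j\equiv\vartheta_j\pmod{2\pi}$. Let $\sigma$ be
the sum of all $\sigma_j$. Modulo $2\pi$, the difference
$\sigma\nu_j-\vartheta_j$ equals $\nu_j\sum_{i>j}\sigma_i$, and
\[
0\ \leq\ \nu_j\sum_{i>j}\sigma_i\ \leq\ 2\pi\sum_{i>j}\frac{\nu_j}{\nu_i}
\ \leq\ 4\pi\sum_{l\geq1}2^{-lk}\ \leq\ 8\pi\,2^{-k}.\qedhere
\]
\end{proof}

\subsection{Proof of \texorpdfstring{Proposition~\ref{prop:1}}{Proposition 1}}

Let $K$ be a closed ball that contains $\tilde{K}_0+\Ball$, and set
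\[
\rho:=\max\Big\{\rho_0,\ 1+\max_{K+a\Ball}|J|\Big\},\qquad
M:=2\rho\,(b+h),\qquad G:=\max_K|\nabla\bar{J}_a| .
\]
On $K\times[-\rho,\rho]\times\R^{n-1}$, consider
\[
f(x,\eta,\vartheta):=b\,\big(J(x+a\phi(\vartheta))-\eta\big)\,g(\vartheta)\,
\nabla\bar{J}_a(x)^\top\phi(\vartheta).
\]
As a product of bounded Lipschitz functions, $f$ has a Lipschitz constant $L$.
It is periodic in $\vartheta$, and \eqref{eq:torus} gives
\begin{equation}\label{eq:mean}
\langle f(x,\eta,\cdot)\rangle=abc\,|\nabla\bar{J}_a(x)|^2 .
\end{equation}
Put $C:=\max\{1+M,\ GM,\ LM,\ bG,\ 8\pi\sqrt{n}\,L\}$. None of these constants
depends on $\omega$, $k$, $d$, or $t'$.

Take a solution as in the proposition. From time $t'$ on, and as long as
$\tilde{x}$ stays in $K$, we have $|\hat{y}|\leq\rho$ almost everywhere.
Therefore
\[
|\eta(t)|\ \leq\ e^{-h(t-t')}\rho+\int_{t'}^{t}h\,e^{-h(t-\tau)}\rho\dd\tau
\ =\ \rho ,
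\]
and by \eqref{eq:loop} the pair $(\tilde{x},\eta)$ moves with speed at most $M$.
Since $MT<CT\leq1$, the state $\tilde{x}$ cannot reach the boundary of $K$
within time $T$. Hence the solution exists on $[t',t'+T]$ and these bounds hold
there. In particular, $\bar{J}_a\circ\tilde{x}$ is Lipschitz on this interval
with constant $GM\leq C$.

For almost every $t\in[t',t'+T]$, the chain rule and the speed bound give
\begin{align*}
\frac{\mathrm{d}}{\mathrm{d}t}\,\bar{J}_a(\tilde{x}(t))
&=f\big(\tilde{x}(t),\eta(t),\theta_k(\omega t)\big)
+b\,d(t)\,\nabla\bar{J}_a(\tilde{x}(t))^\top v_k(\omega t)\\
&\geq f\big(\tilde{x}(t'),\eta(t'),\theta_k(\omega t)\big)-LMT-bG\,\|d\| .
\end{align*}
Take the mean over $t\in[t',t'+T]$. By Lemma~\ref{lem:1} with
$\tau_0=\omega t'$ and by \eqref{eq:mean}, the mean of the first term in the
last line is at least
\[
abc\,\big|\nabla\bar{J}_a(\tilde{x}(t'))\big|^2-8\pi\sqrt{n}\,L\,2^{-k}.
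\]
By the choice of $C$, this proves \eqref{eq:gain}.\qed

\end{document}
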